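# Differential Privacy Squares the Redundancy Needed Against False Data Injection When Sensors Share No Secrets

Claude

*Autonomous unpublished manuscript*

***Abstract*—False sensor data can be hidden in the noise that provides differential privacy. We determine how much of the damage is unavoidable when the defender may redesign the mechanism, the communication protocol, the detector, and the estimator. In our model, $m$ sensors share no secrets and use a public channel, a man-in-the-middle adaptively hijacks $k$ of them, and privacy must hold against this attacker. When all sensors read the same count, the least root-mean-square error under $(\epsilon,\delta)$-differential privacy is**

$$\Theta\!\left(\frac1\epsilon\left(1+\min\left\{\frac{k^2}{m},\ k\sqrt{\frac{\ln(1/\delta)}{m}}\right\}\right)\right)$$

**for $\epsilon\le1$, $0\le\delta\le\epsilon^2/(8m)$ and $k\le m/3$. Error $O(1/\epsilon)$ therefore takes order $k^2$ sensors, whereas $2k+1$ give the exact answer without privacy. For $\delta=0$, the best one-way protocols have error $\Theta((k+1)/\epsilon)$ however many sensors they use. We also treat a $d$-dimensional time series of length $T$, observed through well-spread linear measurements of which at most a small constant fraction are hijacked. Under $\rho$-zero-concentrated privacy with $\rho\le 1$, the optimal total squared error is $\Theta((dT+k^2/m)/\rho)$, attained by an inefficient online estimator.**

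## I. Introduction

Cyber-physical systems defend against false data with redundancy. Several sensors observe the same process, and a report that contradicts the others is discarded [5], [6]. If $2k+1$ sensors read the same number, a majority vote removes the effect of $k$ compromised ones.

Differential privacy (DP) [2] interferes with this defense. A person observed by many sensors must be hidden in all of their reports at once, so adding sensors makes each report noisier. Giraldo, Cardenas, Kantarcioglu and Katz [1] showed that an attacker can exploit this noise. For a given noise distribution, they derived the most damaging attack under a divergence constraint, and a detector for it.

Their work leaves open whether the loss of security comes from privacy itself or from the Laplace and Gaussian mechanisms. A defender could use nonadditive noise, let sensors check one another's claims, or poll them over many rounds. We optimize over all such designs for sensors that share no secrets.

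**Contributions.** To our knowledge, the following are the first tight trade-offs between privacy, security and utility for redundant sensors.

1. *An attack on every private protocol* (Theorem 3.1). For any sensor network and any number of rounds, we bound the number of hijacks needed to make one dataset look like another to every detector.
2. *The optimal error for one count* (Theorem 4.1), for pure and approximate DP in the range stated in the abstract. Under pure DP, extra sensors do not help one-way protocols. A new polling protocol nevertheless reaches error $O(1/\epsilon)$ with $O(k^2)$ sensors.
3. *The optimal error for time series* (Theorem 5.1), under concentrated DP, for well-spread measurements and a small constant fraction of hijacked sensors. The attacker's term $k^2/(m\rho)$ appears once in the total error and is not multiplied by the horizon.

Section II gives the model, Section III the attack, and Section IV the defense. Section V treats time series, and Section VI returns to road traffic. Sections VII and VIII discuss related work and conclude.

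## II. Motivation and Problem Statement

Suppose $m$ sensors count the same vehicles and add independent Gaussian noise. Privacy forces a standard deviation proportional to $\sqrt m$. An attacker who controls $k$ reports can move their median by about $k/m$ standard deviations, so the damage is proportional to $k/\sqrt m$. With a fixed fraction of compromised sensors, a larger network is less accurate. We ask whether another design avoids this.

### A. Problem Statement

A dataset $x$ determines the readings of $m$ sensors. Datasets have a symmetric adjacency relation, which models changing one person's data.

A **protocol** is a public conversation between the sensors and a center, with a finite but arbitrary number of turns. The transcript so far determines who speaks next. A sensor draws its message from a distribution that depends on the transcript and its own readings. The center's messages, including estimates and alarms, depend only on the transcript and its own coins.

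This model covers public randomness. It also covers independent private coins and memory, by conditioning on a party's earlier messages. A protocol is **one-way** if the schedule is fixed and each sensor's messages depend only on its own readings and coins.

The sensors have no shared secret and no private channel, and privacy is information-theoretic. This restriction is essential: sensors with a common secret could add identical noise and then use a majority vote.

### B. Adversary Model

The attacker is a man-in-the-middle, as in [1]. She sees each sensor's message before delivery and may then **hijack** that sensor. From that point on she writes its messages, starting with the current one, and the real sensor is disconnected. Her **budget** is $k$ hijacks in total.

An attacker is **blind** if she has no access to the readings. Her **view** consists of her coins and all messages she has seen.

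*Definition 2.1:* A protocol is $(\epsilon,\delta)$-private if, for every blind attacker with budget $k$, the laws $P,Q$ of her view on adjacent datasets satisfy $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. It is $\rho$-zCDP (zero-concentrated DP [4]) if instead their Rényi divergences satisfy $D_a(P\|Q)\le a\rho$ for all $a>1$.

For one-way protocols this is ordinary privacy of the collected reports. We use the standard group privacy bounds [3], [4]. At distance $R$, an $(\epsilon,\delta)$ guarantee becomes $(R\epsilon,\ \delta(e^{R\epsilon}-1)/\epsilon)$, and $\rho$-zCDP gives $D_{KL}\le R^2\rho$.

**Goal of the Attacker.** Following [1], an attack is $\xi$-stealthy if the probability of detection exceeds the probability of a false alarm by at most $\xi$. Our attacker faces a true dataset $x'$ and imitates an unattacked run on a false dataset $x$. If the two transcripts are within total variation $\xi$, she is $\xi$-stealthy, relative to that run, against every detector that reads the transcript.

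**Goal of the Defender.** The defender minimizes the worst-case error over datasets and attackers. Our attacks are blind. Our accuracy guarantees also hold against attackers who know all the data and all noise drawn so far, but not future noise.

## III. Optimal Attack

Write $L=\ln(1/\delta)$, with $L=\infty$ when $\delta=0$.

*Theorem 3.1:* Let $x$ and $x'$ be joined by a chain of $R$ adjacent pairs, along which at most $r$ sensors change their readings. For every protocol below, there is a blind attacker with budget $k$ whose transcript on $x'$ is within total variation $F/(k+1)$ of the unattacked transcript on $x$.

- (a) For a $\rho$-zCDP protocol, $F=2R\sqrt{r\rho}$.
- (b) For an $(\epsilon,\delta)$-private protocol with $\epsilon\le1$ and $\delta\le\epsilon^2/(8m)$,
$$F=\max\left\{3\sqrt{r(R\epsilon+5)},\ \ 42R\epsilon\sqrt{r/L}\right\}.$$
- (c) For a one-way $(\epsilon,0)$-private protocol, $F=2R\epsilon$.

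### A. Forging a Transcript

We first ignore the budget. Let $P$ and $Q$ be the laws of the unattacked transcripts on $x$ and $x'$. At a turn of sensor $i$, let $p$ and $q$ be the densities of its next message under $x$ and $x'$, given the delivered transcript.

The **forger** keeps a number $a_i$ for each sensor, initially $1$, and acts as follows.

1. If $i$ is not hijacked and sends $y$, deliver $y$ with probability $\min\{1,\ p(y)/(a_iq(y))\}$. Otherwise hijack $i$.
2. If $i$ is hijacked, now or earlier, deliver a message with density proportional to $(p-a_iq)_+$.
3. For the delivered message $y$, set $a_i\leftarrow\min\{1,\ a_iq(y)/p(y)\}$.

The analysis is a multi-round form of Marton's coupling argument [10]. Section VII discusses its relatives.

*Lemma 3.2:* On dataset $x'$, the forger's transcript has law exactly $P$. If the readings differ at no more than $r$ sensors, the number $N$ of hijacks satisfies the following.

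- (a) $E[N]\le2\sqrt{rD_{KL}(P\|Q)}$.
- (b) If $P(S)\le e^{\epsilon'}Q(S)+\delta'$ for all $S$, then $E[N]\le2\sqrt{r(\epsilon'+5)}+2r\delta'$.
- (c) If the protocol is one-way and $e^{-\epsilon'}Q\le P\le e^{\epsilon'}Q$, then $E[N]\le2\epsilon'$.

*Proof:* We claim that the delivered transcript has law $P$ and that, given it, the sensors are unhijacked independently with probabilities $a_i$.

Assume this before a turn of sensor $i$. The event that $i$ stays unhijacked and $y$ is delivered has density $\min\{a_iq(y),p(y)\}$. The remaining probability is $\int(p-a_iq)_+$. Hence the event that $i$ ends the turn hijacked and $y$ is delivered has density $(p(y)-a_iq(y))_+$.

These two densities sum to $p(y)$, and Bayes' rule gives step 3. The turn does not depend on the status of other sensors, so independence persists. This proves the claim. A sensor with unchanged readings keeps $a_i=1$ and is never hijacked.

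Let $\gamma_n=1-\int\sqrt{pq}$ at turn $n$, with $\gamma_n=0$ at the center's turns. Put $V(a)=(1-\sqrt a)^2$. Since $V(\min\{1,b\})\le V(b)$, the expected new value of $V(a_i)$ is at most

$$\int_{p>0} p\,V(a_iq/p)\le1-2\sqrt{a_i}(1-\gamma_n)+a_i\le V(a_i)+2\gamma_n .$$

Let $\tau$ be a stopping time of the transcript, and let $N_\tau$ count hijacks through turn $\tau$. Using $1-a\le2\sqrt{V(a)}$ and Cauchy–Schwarz over the $r$ affected sensors,

$$E[N_\tau]=\sum_iE[1-a_i(\tau)]\le2\Big(2r\,E\sum_{n\le\tau}\gamma_n\Big)^{1/2}.\tag{1}$$

(a) Use $2\gamma_n\le D_{KL}(p\|q)$ and the chain rule in (1).

(b) Let $\ell_n$ be the log-likelihood ratio of $P$ to $Q$ after $n$ turns. Let $\tau$ be the first turn with $\ell_n>\epsilon'+1$, or $\infty$ if there is none. Then $Q(\tau<\infty)\le e^{-\epsilon'-1}P(\tau<\infty)$, so the hypothesis gives $P(\tau<\infty)\le2\delta'$.

The process $\exp(\sum_{j\le n}\gamma_j-\ell_n/2)$ is a nonnegative $P$-supermartingale starting at $1$. By the maximal inequality, the supremum $Z$ of its logarithm satisfies $P(Z>u)\le e^{-u}$, so $E[Z]\le1$. Since each $\gamma_n\le1$,

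$$\sum_{n\le\tau}\gamma_n\le1+Z+\frac{\epsilon'+1}{2}.$$

Now apply (1) and $N\le N_\tau+r\mathbf 1\{\tau<\infty\}$.

(c) The sensors' messages have product laws $\bigotimes P_i$ and $\bigotimes Q_i$. Let $u_i$ and $u_i'$ be the essential suprema of $\ln(dP_i/dQ_i)$ and of its negative. Then $\sum_iu_i\le\epsilon'$ and $\sum_iu_i'\le\epsilon'$.

The running likelihood ratio $\Lambda_i$ of $Q_i$ to $P_i$ stays in $[e^{-u_i},e^{u_i'}]$. By step 3, $a_i$ equals $\Lambda_i$ divided by its running maximum. Hence $1-a_i\le u_i+u_i'$. ■

### B. Respecting the Budget

*Proof of Theorem 3.1:* It suffices to find an unbudgeted blind attacker who reproduces $P$ exactly and has $E[\min\{N,k+1\}]\le F$. She abandons the strategy when it calls for hijack number $k+1$, which happens with probability at most $F/(k+1)$.

Parts (a) and (c) follow from Lemma 3.2 and group privacy.

For (b), note that $L>2$. At a distance $R'\le L/(2\epsilon)$, group privacy gives $\epsilon'=R'\epsilon$ and $\delta'\le\sqrt\delta/\epsilon\le1/\sqrt m$. Lemma 3.2(b) then gives

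$$E[N]\le2\sqrt{r(R'\epsilon+5)}+2\sqrt r\le3\sqrt{r(R'\epsilon+5)}\le3\sqrt{3rL}.\tag{2}$$

This settles the case $R\le L/(2\epsilon)$.

Otherwise, cut the chain into at most $8R\epsilon/L$ pieces of length at most $\lfloor L/(2\epsilon)\rfloor$. Call their endpoints $x_0=x,x_1,x_2,\dots$ We construct blind attackers $\mathcal A_j$ who produce the law $P$ on dataset $x_j$, using $N_j$ hijacks. The attacker $\mathcal A_0$ does nothing.

Regard $\mathcal A_j$ as part of the center. This gives a new protocol whose transcript is her view. Let $\mathcal A_{j+1}$ run the forger for this protocol, with target $x_j$ and truth $x_{j+1}$, and feed the result to a simulated $\mathcal A_j$. The simulated view has the same law as her real view on $x_j$. The delivered transcript therefore again has law $P$.

Stop the new protocol when $\mathcal A_j$ is about to make hijack number $k+1$. The stopped transcript is a function of the view of an attacker with budget $k$, so it is $(\epsilon,\delta)$-private. The forger acts causally, so (2) bounds its expected hijacks up to that moment. If the moment arrives, $\min\{N_j,k+1\}$ is already at its maximum. Hence

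$$E[\min\{N_{j+1},k+1\}]\le E[\min\{N_j,k+1\}]+3\sqrt{3rL}.$$

Summing over the pieces gives at most $24\sqrt3\,R\epsilon\sqrt{r/L}\le F$. ■

*Remark 3.1:* Only this iteration uses privacy against an active attacker. Parts (a) and (c), and part (b) for $R\epsilon\le L/2$, need privacy only against an eavesdropper.

*Corollary 3.3:* Suppose $F\le(k+1)/2$ and a real statistic differs by $D$ between $x$ and $x'$. Then every estimate of it has worst-case mean squared error at least $D^2/16$.

*Proof:* The two transcripts are within total variation $1/2$. In one of the two runs, the estimate is therefore at least $D/2$ from the truth with probability at least $1/4$. ■

## IV. Countermeasure: Designing an Optimal Protocol

Now all sensors read the same number $\theta\in\mathbb R$, and values at distance at most $1$ are adjacent. The lower bounds use only integer values.

*Theorem 4.1:* Let $0<\epsilon\le1$, $0\le\delta\le\epsilon^2/(8m)$ and $k\le m/3$. Up to universal constant factors, the least worst-case root-mean-square error of an $(\epsilon,\delta)$-private protocol is

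$$\frac1\epsilon\left(1+\min\left\{\frac{k^2}m,\ k\sqrt{\frac Lm}\right\}\right).\tag{3}$$

Among one-way $(\epsilon,0)$-private protocols it is $(k+1)/\epsilon$, again up to universal factors.

The next three subsections prove the theorem.

### A. Lower Bounds

Without any attack, compare $\theta=0$ with $\theta=R=\lceil1/\epsilon\rceil$. Group privacy gives parameters at most $(2,\,0.8)$. Applied to the event $\{\hat\theta\ge R/2\}$, it shows that one of the two inputs has error at least $R/2$ with probability at least $0.2/(1+e^2)$. So the error is always $\Omega(1/\epsilon)$.

Put $\chi=(k+1)^2/m$ and $\chi'=\min\{\chi,\sqrt{\chi L}\}$. If $\chi'\le360$, the preceding bound proves the lower bound in (3). Otherwise take $R=\lfloor\chi'/(84\epsilon)\rfloor$. Theorem 3.1(b) with $r=m$ gives $F\le(k+1)/2$, and Corollary 3.3 gives error $\Omega(\chi'/\epsilon)$.

For one-way protocols with $k\ge3$, use Theorem 3.1(c) with $R=\lfloor(k+1)/(4\epsilon)\rfloor$. For $k<3$, the $\Omega(1/\epsilon)$ bound suffices.

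### B. One-Way Protocols

Let each sensor report $\theta+\eta_i$ with i.i.d. noise, and let $\Delta$ be the error of the median of the delivered reports. At least $m/2-k\ge m/6$ of the noises have the sign of $\Delta$ and magnitude at least $|\Delta|$. Therefore

$$\Delta^2\le\frac6m\sum_i\eta_i^2,\qquad E[\Delta^4]\le36E[\eta_1^4].\tag{4}$$

*Laplace noise.* Use only $m'=\min\{m,3k+1\}$ sensors, each with noise of scale $m'/\epsilon$. This is $(\epsilon,0)$-private, and (4) gives error $O((k+1)/\epsilon)$.

*Gaussian noise.* Standard deviation $\sigma=O(\sqrt{mL}/\epsilon)$ at all sensors gives $(\epsilon,\delta)$-privacy [3]. Let $U$ be the Kolmogorov distance between the empirical law of the $\eta_i/\sigma$ and the standard normal distribution function $\Phi$. The counting argument above gives

$$|\Phi(\Delta/\sigma)-\tfrac12|\le k/m+U.$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr[U>u]\le2e^{-2mu^2}$. When $U\le1/12$, we have $|\Delta|=O(\sigma(k/m+U))$. On the complementary event, use (4) and Cauchy–Schwarz. The error is $O(\sigma(k/m+1/\sqrt m))$, which matches (3) when $k^2\ge mL$.

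### C. An Interactive Protocol for Pure Privacy

It remains to achieve error $O((1+k^2/m)/\epsilon)$ with $\delta=0$. One-way protocols must budget for the unlikely transcript in which all sensors err in the same direction. Our center stops polling before such a transcript can form.

Let $[\cdot]$ denote clipping to $[-1,1]$, and set

$$J=\lceil2\log_2m\rceil,\qquad K_j=k+\sqrt{m(j+1)},\qquad W_j=2^j\cdot\frac{1152(1+k^2/m)}{\epsilon}.$$

If $K_J>m/8$, then either $k>m/16$ or $m$ is bounded by a universal constant. In both cases the Laplace protocol suffices. So assume $K_J\le m/8$.

**Protocol.** Every sensor first reports $\theta$ with Laplace noise of scale $2m/\epsilon$, and the center sets $z$ to the median. Then, for $j=J,J-1,\dots,0$:

1. The center polls the sensors one at a time. Each sends a fresh bit $y_i\in\{\pm1\}$ with mean
$$\mu=\frac{4K_j}{m}\left[\frac{\theta-z}{W_j}\right].$$
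Malformed replies count as $+1$.
2. The center keeps the tally $S$ of delivered bits. It stops when $|S|>6K_j$ or all sensors have answered.
3. It sets $z\leftarrow z+W_j[S/(4K_j)]$.

The output is the final $z$.

*Privacy.* Fix a view of a blind attacker. Its density is a factor independent of $\theta$ times the likelihoods of the genuine messages she saw. The Laplace reports contribute an $(\epsilon/2)$-Lipschitz function of $\theta$ to the log-density.

In stage $j$, let $I$ index the genuine bits she saw. Their sum is within $2k$ of the final tally, so

$$\Big|\sum_{i\in I}y_i\Big|\le6K_j+1+2k\le9K_j.$$

Since $|\mu|\le4K_j/m\le1/2$,

$$\left|\frac{d}{d\mu}\sum_{i\in I}\ln(1+\mu y_i)\right|=\frac{\left|\sum_{i\in I}(y_i-\mu)\right|}{1-\mu^2}\le18K_j .$$

The view fixes $z$, so this stage contributes Lipschitz constant at most $72K_j^2/(mW_j)$ in $\theta$. We have $K_j^2/m\le2(j+1)(1+k^2/m)$ and $\sum_{j\ge0}(j+1)2^{-j}=4$. The stages together thus contribute at most $\epsilon/2$. The log-density is $\epsilon$-Lipschitz, which proves $(\epsilon,0)$-privacy.

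*Accuracy.* Imagine that all $m$ genuine bits of a stage are drawn at its start. Call stage $j$ good if every partial sum of these bits is within $2\sqrt{m(j+1)}$ of its mean. By Hoeffding's maximal inequality, a stage is bad with probability at most $2e^{-2(j+1)}$.

In a good stage, each delivered partial tally is within $2K_j$ of the corresponding mean. Polling therefore runs to the end, and $|S-m\mu|\le2K_j$. If $|\theta-z|\le W_j$ before the stage, then $|\theta-z|\le W_j/2$ after it.

Let $\Delta$ be the error of the initial median. Stage $j$ moves $z$ by at most $W_j$. If $|\Delta|\le W_J$ and the first bad stage is $j$, the final error is at most $3W_j$. If $|\Delta|>W_J$, it is at most $3|\Delta|$. Thus

$$E[(z-\theta)^2]\le W_0^2+18\sum_{j\ge0}W_j^2e^{-2(j+1)}+\frac{9E[\Delta^4]}{W_J^2}.$$

The series is $O(W_0^2)$ because $4<e^2$. The last term is $O(1/\epsilon^2)$ by (4) and $W_J\ge m^2/\epsilon$. This completes the proof of Theorem 4.1. ■

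*Remark 4.1:* Some upper bound on $\delta$ is necessary. If all sensors round $\theta$ to a public, randomly shifted grid of spacing $1/\delta$, the protocol is $(0,\delta)$-private. A majority vote then has error at most $1/\delta$.

## V. Extension to Time Series Systems

Let $\theta_1,\dots,\theta_T\in\mathbb R^d$ be an arbitrary trajectory. At time $t$, sensor $i$ reads $h_i\cdot\theta_t$, and the center must output $\hat\theta_t$ before time $t+1$.

Write $|\cdot|$ for the Euclidean norm. The matrix $H$ with rows $h_i$ is assumed normalized so that $H^\top H=mI$. Two trajectories are adjacent if $\sum_t|\theta_t-\theta_t'|^2\le1$.

*Definition 5.1:* $H$ is **$\beta$-spread** if $\|Hu\|_1\ge\beta m|u|$ for all $u\in\mathbb R^d$.

This means that every change of state is visible to a constant fraction of the sensors. Identical scalar sensors have $\beta=1$. If $d\le m/2$ and the range of $H$ is a random subspace, then $\beta$ is at least a universal constant with high probability [17].

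*Theorem 5.1:* For each $\beta\in(0,1]$ there is $\alpha>0$ with the following property. If $H$ is $\beta$-spread, $k\le\alpha m$ and $0<\rho\le1$, then the least worst-case value of $E\sum_t|\hat\theta_t-\theta_t|^2$ over all $\rho$-zCDP protocols is

$$\Theta_\beta\!\left(\frac{dT+k^2/m}{\rho}\right).$$

The one-way Gaussian mechanism attains it with a suitable online estimator.

*Proof of the lower bound:* Draw the trajectory uniformly from $\{0,R\}^{dT}$, with $R=\lfloor1/\sqrt\rho\rfloor$. Trajectories that differ in one entry give transcripts with $D_{KL}\le1$, hence total variation at most $1/\sqrt2$. Each entry therefore contributes $\Omega(1/\rho)$ to the error.

Next, change one entry by $R=\lfloor(k+1)/(4\sqrt{m\rho})\rfloor$. If $R\ge1$, Theorem 3.1(a) and Corollary 3.3 give error $\Omega(k^2/(m\rho))$. If $R=0$, this term is $O(1)$ and is already covered. ■

For the upper bound, each sensor adds $N(0,m/(2\rho))$ noise, which gives $\rho$-zCDP [4]. Rescale so that the noise $g_t$ is standard normal in $\mathbb R^m$. The delivered vector $X_t$ then agrees with $H\theta_t+g_t$ outside the set $B_t$ of sensors hijacked by the end of step $t$. We must show

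$$E\sum_t|\hat\theta_t-\theta_t|^2\le C\left(\frac{dT}m+\frac{k^2}{m^2}\right).\tag{5}$$

Here and below, constants depend only on $\beta$.

If the center learned the true state after each step, it could lower the weights of the sensors that misled it. It never does, so our estimator keeps weights for every possible sequence of its own past errors. A second, common set of weights is adjusted whenever these guesses disagree.

### A. Tools

Products of vectors and $\psi=\tanh$ act coordinatewise. Note that $|\psi|,|\psi'|,|\psi''|\le1$. Define

$$\|y\|_*=\max_{|u|=1}\Big|\sum_i\psi(h_i\cdot u)\,y_i\Big|\le\|y\|_1,$$

and set $\kappa=\beta^2/16$, $\lambda=\kappa/200$ and $K=\max\{k,\sqrt{dm}\}$. We will take $\alpha\le\lambda/2$.

*Lemma 5.2:* For fixed $w\in[0,1]^m$ and standard normal $g$,
$$E\exp\big(\|w\psi(g)\|_*^2/(8m)\big)\le e^d.$$

*Proof:* Since $\psi$ is odd, the absolute value in $\|\cdot\|_*$ can be dropped. Condition on the $|g_i|$, and let $s_i$ be their independent uniform signs. The Rademacher contraction principle [16] removes the 1-Lipschitz maps $b\mapsto w_i|\psi(g_i)|\psi(b)$. It gives

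$$E\|w\psi(g)\|_*\le E\Big|\sum_is_ih_i\Big|\le\sqrt{dm}.$$

The map $g\mapsto\|w\psi(g)\|_*$ is $\sqrt m$-Lipschitz. By Gaussian concentration it is at most $\sqrt{dm}+\sqrt mZ$, where $Z\ge0$ and $\Pr[Z>u]\le e^{-u^2/2}$. The required expectation is at most $e^{d/4}E[e^{Z^2/4}]\le2e^{d/4}\le e^d$. ■

In the next two lemmas, $X$ agrees with $H\theta+g$ outside a set $B$ of size at most $k\le\kappa m$.

*Lemma 5.3:* There is $c_0>0$ such that, if $|g|^2\le4m$ and $w\in[0,1]^m$ has at most $\kappa m$ entries below $1/4$, then for every $\theta'$,

$$c_0m\min\{1,|\theta'-\theta|\}\le\|w\psi(X-H\theta)\|_*+\|w\psi(X-H\theta')\|_*.$$

*Proof:* Let $u$ be the unit vector along $\theta'-\theta$. The right side is at least

$$\sum_iw_i\,\psi(h_i\cdot u)\,\big(\psi(X_i-h_i\cdot\theta)-\psi(X_i-h_i\cdot\theta')\big).$$

Every term is nonnegative because $\psi$ is odd and increasing. By spreadness and Cauchy–Schwarz, at least $4\kappa m$ indices have $|h_i\cdot u|\ge\beta/2$. Discard those in $B$, those with $w_i<1/4$, and those with $|g_i|>2/\sqrt\kappa$. At least $\kappa m$ remain, and each contributes at least

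$$\tfrac14\,\psi(\beta/2)\,\psi'(1+2/\sqrt\kappa)\,\tfrac\beta2\min\{1,|\theta'-\theta|\}.\qquad■$$

*Lemma 5.4:* Let $\bar\theta$ minimize $\|X-H\theta'\|_1$. Let the **pilot** $\tilde\theta$ minimize $\|\psi(X-H\theta')\|_*$ over the ball of radius $8/\beta$ around $\bar\theta$. Then:

- (a) $|\bar\theta-\theta|\le4|g|/(\beta\sqrt m)$.
- (b) If $|g|^2\le4m$, then $|\tilde\theta-\theta|\le C_0(\|\psi(g)\|_*+k)/m$.
- (c) $E|\tilde\theta-\theta|^4\le C(K/m)^4$.

*Proof:* (a) With $u=\bar\theta-\theta$, optimality gives

$$\|Hu\|_1-2\sum_{i\in B}|h_i\cdot u|\le2\|g\|_1.$$

The sum over $B$ is at most $\sqrt{km}\,|u|\le\beta m|u|/4$, and (a) follows.

(b) By (a), the ball contains $\theta$, so $|\tilde\theta-\theta|\le16/\beta$. Apply Lemma 5.3 with $w=\mathbf 1$. Each term on its right side is at most $\|\psi(g)\|_*+2k$.

(c) When $|g|^2\le4m$, use (b) and Lemma 5.2. The complementary event has probability at most $e^{-m/2}$. By (a) and Cauchy–Schwarz it contributes at most $Ce^{-m/4}$, which is $O((K/m)^4)$. ■

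Call $f:\mathbb R^m\to[0,\infty)$ a **loss** if it is convex and 1-Lipschitz for $\|\cdot\|_1$. Let $\mathrm{Step}(w,f)$ be the projection onto $[0,1]^m$ of

$$w-(\lambda/K)f(w)\nabla f(w),$$

where $\nabla f(w)$ is a subgradient.

*Lemma 5.5:* Let $K\le\lambda m/2$, $w_1=\mathbf 1$ and $w_{t+1}=\mathrm{Step}(w_t,f_t)$ for losses $f_t$. Let $G_1\supseteq\dots\supseteq G_j$ be sets of sensors, each omitting at most $k$. Suppose

$$\sum_{t\le j}f_t(w_t\mathbf 1_{G_t})^2\le100K^2,\qquad\sum_{t\le j}f_t(\mathbf 1_{G_t})^2\le Km .$$

Then $\sum_{t\le j}f_t(w_t)^2\le3K^2/\lambda$. Moreover, for each $t\le j$, at most $16\lambda m$ sensors in $G_t$ have $w_{t,i}<1/2$.

*Proof:* Write $\eta=\lambda/K$, $\phi_t=f_t(w_t)$ and $S=\sum_{t\le j}\phi_t^2$. The subgradients $\nabla_t$ have entries in $[-1,1]$. For each coordinate,

$$2\eta\phi_t\nabla_{t,i}w_{t,i}\le w_{t,i}^2-w_{t+1,i}^2+\eta^2\phi_t^2.$$

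Sum over pairs $(t,i)$ with $i\notin G_t$. For each of at most $K$ sensors these times form an interval, so the squares telescope. Convexity gives

$$\sum_{i\notin G_t}\nabla_{t,i}w_{t,i}\ge\phi_t-f_t(w_t\mathbf 1_{G_t}).$$

Using $2a(a-b)\ge a^2-b^2$, we obtain $S-100K^2\le K^2/\lambda+\lambda S$. Since $\lambda\le1/200$, this gives $S\le3K^2/\lambda$.

Convexity and $-2a(a-b)\le b^2/2$ also give

$$|w_{t+1}-\mathbf 1_{G_t}|^2\le|w_t-\mathbf 1_{G_t}|^2+\tfrac\eta2f_t(\mathbf 1_{G_t})^2+\eta^2m\phi_t^2 .$$

The initial squared distance and all changes of $G_t$ add at most $k$ in total. Hence

$$|w_t-\mathbf 1_{G_t}|^2\le k+\lambda m/2+3\lambda m\le4\lambda m,$$

which proves the second claim. ■

### B. Optimal Defense

If $K>\alpha m$, then $d>\alpha^2m$, and Lemma 5.4(a) already gives (5). So assume $K\le\alpha m$.

The estimator restarts every $n=\lfloor K^2/(dm)\rfloor$ steps. We describe one block, indexed by $t=1,\dots,n$.

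A **guess** is a string $z=(z_1,\dots,z_{t-1})$ of vectors in $\mathbb Z^d$, where $z_s/\sqrt m$ represents the error at step $s$. The estimator keeps:

- common weights $w_t\in[0,1]^m$;
- weights $v(z)\in[0,1]^m$ for each guess;
- a probability distribution $\pi_t$ on guesses.

Initially all weights are $\mathbf 1$ and the only guess is the empty string. Let $\mu$ be the distribution on $\mathbb Z^d$ proportional to $e^{-\|z'\|_1}$. It satisfies $-\ln\mu(z')\le d+\|z'\|_1$.

Define a soft maximum over guesses:

$$M_t(y)=\min\left\{\nu\ge0:\ \sum_z\pi_t(z)\exp\frac{(\|v(z)y\|_*-\nu)_+^2}{8m}\le2\right\}.$$

The constraint is jointly convex in $(y,\nu)$, and each $\|v(z)y\|_*$ is 1-Lipschitz for $\|\cdot\|_1$. So $M_t$ is a loss. It also satisfies

$$\exp\frac{M_t(y)^2}{8m}\le\sum_z\pi_t(z)\exp\frac{\|v(z)y\|_*^2}{8m}.\tag{6}$$

To see this, choose $\nu$ so that $e^{\nu^2/(8m)}$ equals the right side. This $\nu$ is feasible because $e^{(a-b)_+^2}\le1+e^{a^2-b^2}$ for $a,b\ge0$.

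Put $C_1=7C_0$. At step $t$ the estimator does the following.

1. Let $\Theta_t$ be the ball of radius $C_1K/m$ around the pilot for $X_t$. Output a minimizer $\hat\theta_t$ of $M_t(w_t\psi(X_t-H\theta))$ over $\Theta_t$. Call the minimum $\nu_t$, and put $r_t=X_t-H\hat\theta_t$.
2. Set $w_{t+1}=\mathrm{Step}(w_t,f_t)$, where
$$f_t(w)=\min_{u:\ \hat\theta_t+u\in\Theta_t}\left\{M_t\big(w\psi(r_t)-w_t\psi'(r_t)Hu\big)+\tfrac m2|u|^2\right\}.$$
3. Extend each guess $z$ by each $z'\in\mathbb Z^d$, setting
$$v(z,z')=\mathrm{Step}\big(v(z),\ v\mapsto\|v\,w_t\,\psi(r_t-Hz'/\sqrt m)\|_*\big),$$
$$\pi_{t+1}(z,z')\propto\pi_t(z)\,\mu(z')\exp\frac{(\|v(z)w_t\psi(r_t)\|_*-\nu_t)_+^2}{8m}.$$

The function $f_t$ is a loss, since it is a partial minimum of a jointly convex function that is 1-Lipschitz in $w$. Taylor's theorem gives

$$\|\psi(r_t-Hu)-\psi(r_t)+\psi'(r_t)Hu\|_1\le\tfrac m2|u|^2 .\tag{7}$$

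By (7) and the optimality of $\hat\theta_t$, we have $f_t(w_t)=\nu_t$. By the definition of $\nu_t$, the normalizing constant of $\pi_{t+1}$ is at most $2$.

### C. Analysis

*Proof of (5):* Let $e_t=\theta_t-\hat\theta_t$. Let $G_t$ be the complement of $B_{t-1}$, and put $k_t=|B_t\setminus B_{t-1}|$ and $w_t^\circ=w_t\mathbf 1_{G_t}$.

The **correct guess** $z_t^*$ rounds each coordinate of $\sqrt m\,e_t$ toward zero. Write $v_t^*=v(z_1^*,\dots,z_{t-1}^*)$, and let $f_t^*$ be the loss that takes $v_t^*$ to $v_{t+1}^*$. The rounding satisfies

$$\|H(e_t-z_t^*/\sqrt m)\|_1\le\sqrt{dm},\qquad \|z_t^*\|_1\le\sqrt{dm}\,|e_t|.\tag{8}$$

*Step 1: A good event.* Let $\zeta_t$ be the largest of

$$\|\psi(g_t)\|_*,\quad\|w_t^\circ\psi(g_t)\|_*,\quad\|v_t^*w_t^\circ\psi(g_t)\|_*,\quad M_t(w_t^\circ\psi(g_t)),\quad M_t(\mathbf 1_{G_t}\psi(g_t)).$$

The set $G_t$, all these weights, and $\pi_t$ are determined before $g_t$ is drawn. By Lemma 5.2 and (6), the conditional expectation of $e^{\zeta_t^2/(8m)}$ is at most $5e^d\le e^{3d}$.

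Put $s=K^2/m$, so that $dn\le s\le m$. Let $\mathcal E$ be the event that $\sum_t\zeta_t^2\le32K^2$ and that $|g_t|^2\le4m$ throughout the block. Markov's inequality and a union bound give

$$\Pr[\mathcal E^c]\le e^{3dn-4s}+ne^{-m/2}\le(1+s)e^{-s/2}.\tag{9}$$

Steps 2–4 take place on $\mathcal E$. There, Lemma 5.4(b) gives $\theta_t\in\Theta_t$, so $|e_t|\le2C_1K/m$.

*Step 2: Losses without the hijacked sensors.* Put $b_t=\zeta_t+2k_t+\sqrt{dm}$. Since $\sum_tk_t\le K$ and $ndm\le K^2$, we have $\sum_tb_t^2\le81K^2$. By (8),

$$f_t^*(v_t^*\mathbf 1_{G_t})\le b_t,\qquad f_t^*(\mathbf 1_{G_t})\le b_t .\tag{10}$$

To bound $f_t(w_t^\circ)$, take $u=e_t$ in its definition. By (7), the argument of $M_t$ is within $\ell_1$ distance

$$\tfrac m2|e_t|^2+2k_t+\sqrt{km}\,|e_t|$$

of $w_t^\circ\psi(g_t)$. The last term accounts for the coordinates outside $G_t$. To bound $f_t(\mathbf 1_{G_t})$, take $u=0$. With $\omega=2C_1\alpha+\sqrt\alpha$, we obtain

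$$f_t(w_t^\circ)\le b_t+\omega m|e_t|,\qquad f_t(\mathbf 1_{G_t})\le b_t+m|e_t|.\tag{11}$$

*Step 3: The soft maximum controls the correct guess.* Let $U_t=\|v_t^*w_t\psi(r_t)\|_*$ and $A_j=m(\sum_{t\le j}|e_t|^2)^{1/2}$. The correct guess has probability at most $1$ under $\pi_{j+1}$. Unrolling the update and using (8),

$$\sum_{t\le j}\frac{(U_t-\nu_t)_+^2}{8m}\le\sum_{t\le j}\left(\ln2+d+\sqrt{dm}\,|e_t|\right)\le\frac{2K^2+KA_j}{m}.\tag{12}$$

*Step 4: Induction.* Set

$$\Gamma=\frac2{c_0}\left(2\sqrt{3/\lambda}+5+\frac4{c_0}\right).$$

Neither $\Gamma$ nor $C_1$ depends on $\alpha$. Choose $\alpha\le\lambda/2$ so small that

$$2C_1\alpha\le1,\qquad\omega(\Gamma+2C_1)\le1,\qquad(9+\Gamma+2C_1)^2\alpha\le1 .$$

We claim that $A_j\le\Gamma K$ for all $j\le n$. This holds for $j=0$. If it holds for $j-1$, then $A_j\le(\Gamma+2C_1)K$. By (10) and (11), Lemma 5.5 then applies through time $j$ to both $(w_t)$ and $(v_t^*)$.

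It follows that $\sum_{t\le j}\nu_t^2$ and $\sum_{t\le j}f_t^*(v_t^*)^2$ are each at most $3K^2/\lambda$. Also, for $t\le j$, the vector $v_t^*w_t$ has at most $k+32\lambda m\le\kappa m$ entries below $1/4$. Since $|e_t|\le1$, Lemma 5.3 and (8) give

$$c_0m|e_t|\le U_t+f_t^*(v_t^*)+\sqrt{dm}.$$

Take Euclidean norms over $t\le j$, using $U_t\le\nu_t+(U_t-\nu_t)_+$ and (12):

$$c_0A_j\le\left(2\sqrt{3/\lambda}+5\right)K+\sqrt{8KA_j}.$$

Since $\sqrt{8KA_j}\le c_0A_j/2+4K/c_0$, we conclude that $A_j\le\Gamma K$.

*Step 5: Expectation.* On $\mathcal E$, the total squared error of the block is at most $\Gamma^2K^2/m^2$. The estimate is always within $C_1K/m$ of the pilot. So Lemma 5.4(c), (9) and Cauchy–Schwarz bound the contribution of $\mathcal E^c$ by

$$C\,\frac{K^2}{m^2}\,s\sqrt{1+s}\,e^{-s/4}=O(K^2/m^2).$$

There are at most $1+2dmT/K^2$ blocks, and $K^2\le k^2+dm$. This proves (5). Multiplying by the noise variance $m/(2\rho)$ proves Theorem 5.1. ■

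## VI. Case Study: Traffic Estimation

In the traffic system of [1], each vehicle is counted by every loop detector on its route. The experiments there show that attacks do much more damage under Laplace noise than under Gaussian noise, and that the damage falls as $\delta$ grows.

We ran no new experiments, but Theorem 4.1 explains both effects for an idealized road without ramps, where all detectors count the same vehicles. In the range of that theorem, the optimal errors have the following orders.

| Protocol class | $k=\sqrt m$ hijacked | $k=m/3$ hijacked |
|---|---|---|
| No privacy | $0$ | $0$ |
| One-way, $\delta=0$ | $\sqrt m/\epsilon$ | $m/\epsilon$ |
| Interactive, $\delta=0$ | $1/\epsilon$ | $m/\epsilon$ |
| Interactive, $\delta\ge e^{-m}$ | $1/\epsilon$ | $\sqrt{m\ln(1/\delta)}/\epsilon$ |

Every one-way mechanism with $\delta=0$ shares the weakness of Laplace noise. When at most about $\sqrt m$ detectors are hijacked, polling removes it. When a constant fraction are hijacked, Gaussian noise with a median is already optimal for $\delta\ge e^{-m}$. A defender who needs a better order of error must leave our model, for example by giving the sensors shared keys.

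## VII. Related Work

**Attacks hidden in privacy noise.** The question, the man-in-the-middle attacker and the stealth criterion come from Giraldo et al. [1]. Ünsal and Önen [22] derive detection thresholds for the Laplace mechanism. Both works fix the mechanism.

**Secure estimation.** Without privacy, recovery from $k$ attacked sensors is governed by observability after removing $2k$ sensors [6]. Mishra et al. [7] treat given measurement noise. In our problem, the noise is designed under a joint privacy constraint. With secure channels, malicious parties can be tolerated by generating the noise jointly [15].

**Privacy with corrupted participants.** The closest lower bounds are those of Cheu, Smith and Ullman [8], who show that every noninteractive locally private protocol can be manipulated. Allouah et al. [9] prove a three-way trade-off for distributed learning. In both settings each record is held by one party. The quadratic redundancy requirement arises when one record affects many parties.

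**Adaptive corruption.** Lemma 3.2 belongs to a known family of square-root bounds, and we claim no novelty for that phenomenon. Marton [10] bounds squared conditional disagreement probabilities by relative entropy. Etesami, Mahloujifar and Mahmoody [11] give online tampering attacks. Haitner and Karidi-Heller [12] attack many-turn coin flipping, and Efron [13] studies the steering of multi-round transcripts to obtain lower bounds for Byzantine agreement. We need a version that reproduces a whole distribution, tolerates $\delta>0$, and can be iterated past the range of group privacy.

**Online robust estimation.** Kane et al. [14] study sensors that each observe the whole state. For Gaussian data and a corrupted fraction $\alpha$, they obtain error $O(\alpha\sqrt{\log(1/\alpha)}\log T)$ efficiently, and $O(\alpha)$ with exponentially many sensors. Bound (5) has no logarithmic loss, needs no such number of sensors, and allows one linear measurement per sensor. Their attacker may see future samples, while ours may not.

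**Borrowed techniques.** The polling protocol combines shrinking intervals, as in [20], with a stopping rule in the spirit of privacy filters [21]. The time-series estimator uses online gradient descent and exponential weights [18], together with a smoothed form of regression depth [19].

## VIII. Conclusions

For sensors that share no secrets, the vulnerability identified in [1] follows from differential privacy itself. In the parameter range studied here, keeping the error of a count at $O(1/\epsilon)$ against $k$ adaptive hijacks takes order $k^2$ sensors under any protocol, and that many suffice. For well-spread measurements under concentrated privacy, an estimator with memory keeps the attacker's term from growing with the horizon.

We have not optimized constants, and the time-series estimator is not computationally efficient. An efficient version remains open, as do the optimal errors for networks that are not well spread and for time series under pure privacy.
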